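\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\Sym}{{\rm Sym}}
\newcommand{\tr}{{\rm tr}\,}
\newcommand{\V}{{\cal V}}
\newcommand{\X}{{\cal X}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{A Sharp Entropy Bound for the Off-Equilibrium Dynamics of the Pure Spherical $p$-Spin Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Langevin dynamics of the pure spherical $p$-spin model, $p\ge3$, from a uniformly random start. The temperature follows any bounded, piecewise continuous schedule, and $N\to\infty$ at fixed time. Let $\Sigma=\frac12\log(p-1)-\frac{p-2}{p}$ be the complexity of the threshold states. For every $\sigma<\Sigma$ we prove that, in a typical sample, the state reached is spread over at least $e^{N\sigma}$ macroscopically distinct regions, whose size depends neither on the time nor on the schedule. For schedules that end at zero temperature, the sudden quench included, we prove that the constant $\Sigma$ is attained at long times. The threshold states are then reached with equal weights, to exponential accuracy and at small fixed resolution, as Edwards' hypothesis asserts.

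\vspace{1cm}
PACS numbers 02.50, 05.40, 64.70, 75.10
\end{abstract}

\newpage

A quenched glass ends up near one of exponentially many metastable states, and thermodynamic descriptions of aging rest on a guess about the probabilities with which it does so. Cugliandolo and Kurchan \cite{CK} found that the spherical $p$-spin model ages at the threshold of its TAP landscape. To interpret their dynamical order parameter they assumed Boltzmann weights on the part of phase space that is visited. Their equations are averaged over samples, and do not say how large that part is.

The usual answer is Edwards' hypothesis \cite{EO}: the visited part is as large as the threshold level itself, and its states are equally likely. The main evidence is that the effective temperature of the aging solution matches the slope of the complexity \cite{FV,BKLS}. This leaves open that the dynamics selects an exponentially small fraction of the threshold states. In mixed spherical models, numerical work indeed indicates that the states reached are not the dominant ones \cite{FFR,FZ}.

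Basins of attraction have been studied with the methods of theoretical physics in refs.\cite{KL,BF,CI}. On the rigorous side, the dynamical equations \cite{BDG} and the number of critical points \cite{ABC,Sub} are known. Sellke \cite{Sel}, using ref.\cite{HS}, proved that the long-time energy tends to the threshold value as the temperature goes to zero. These theorems do not give the weights of the states.

Here we prove a lower bound on the entropy of the visited region, valid at all temperatures and times, and we show that its constant cannot be improved.

Let $x_t=s(t)/\sqrt N$ be the configuration, evolving by eq.(\ref{lang}) below from a uniformly random point of the unit sphere. For fixed $t,\tau\ge0$, let $y$ be the unit vector along the magnetization $\tau^{-1}\int_t^{t+\tau}x_s\,ds$, with $y=x_t$ if $\tau=0$. Let $\mu$ be the law of $y$ {\it given the couplings}. The weight of the state reached, at resolution $\delta$, is
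\[
W_\delta=\mu\{y':|y'-y|\le\delta\}\;.
\]
Put $k=p-1\ge2$ and
\[
h(r)=\log r-2\,\frac{r-1}{r+1}\;,\qquad
\Sigma=\frac{h(k)}2=\frac12\log(p-1)-\frac{p-2}{p}\;.
\]
We write `w.h.p.' for `with probability tending to one as $N\to\infty$', over the couplings, the initial condition and the noise. We prove:

{\it i.} For every $\sigma<\Sigma$ there is $\delta=\delta(p,\sigma)>0$ such that, for every schedule and all fixed $t$ and $\tau$, w.h.p. $W_\delta\le e^{-N\sigma}$. In particular, $o(e^{N\sigma})$ balls of radius $\delta/2$ miss $y$ w.h.p., even if they are chosen knowing the couplings.

{\it ii.} Suppose that the temperature is zero after some finite time, and take $\tau=0$. For every $\sigma>\Sigma$, every $\delta>0$ and all sufficiently large fixed $t$, w.h.p. $W_\delta\ge e^{-N\sigma}$.

{\it iii.} Consequently, in the setting of {\it ii}, $-N^{-1}\log W_\delta\to\Sigma$ in probability when $N\to\infty$, then $t\to\infty$, then $\delta\to0$.

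Most of the work goes into {\it i}. We bound the probability that two independent runs end close to each other, however their histories overlap. This gives a variational problem for matrices of unbounded size, which we treat without solving the dynamical equations.

\vspace{0.5cm}

Let $J$ be a standard Gaussian vector in the space $\Sym^p\,\mathbb R^N$ of symmetric tensors, and let $H=-\sqrt{N/2}\,\la J,x^{\otimes p}\ra$. This is the Hamiltonian of ref.\cite{CK} in its rotation-invariant form, with the diagonal couplings included. For a $k$-tensor $U$ define $g(U)\in\mathbb R^N$ by $\la a,g(U)\ra=\sqrt{p/N}\,\la J,a\otimes U\ra$, and set
\[
\Lambda(x)=\la x,g(x^{\otimes k})\ra=-\sqrt{2p}\,H/N\;,\qquad
w(x)=g(x^{\otimes k})-\Lambda(x)\,x\;.
\]
In suitable units of time, the Langevin equation is
\begin{equation}
dx=w(x)\,dt-\tfrac{N-1}{N}\,\theta(t)\,x\,dt+\sqrt{2\theta(t)/N}\,(1-xx^T)\,d\xi\;.
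\label{lang}
\end{equation}
Here $\xi$ is a Brownian motion and $\theta(t)\ge0$ is $\sqrt{2/p}$ times the temperature. A {\it schedule} is a bounded, piecewise continuous $\theta$ that does not depend on $N$. By the usual net argument, w.h.p.
\begin{equation}
|g(x_1\otimes\dots\otimes x_k)|\le C_p\,|x_1|\cdots|x_k|\quad\mbox{for all }x_1,\dots,x_k\;.
\label{inj}
\end{equation}

We recall the landscape. At a fixed $x$, the variables $w$ and $\Lambda$ are independent Gaussians, of variances $1/N$ per tangent coordinate and $p/N$. The tangential derivative of $w$ is a GOE matrix of limiting spectral radius $2\sqrt k$, minus $\Lambda$. The threshold is therefore $\Lambda=2\sqrt k$. The complexity of the critical points \cite{CS,ABC} is
\begin{equation}
\Sigma(\Lambda)=\frac12-\frac{\Lambda^2}{2p}+\Omega(\Lambda)\;,
\label{compl}
\end{equation}
where $\Omega(\Lambda)$ is the average of $\log|\Lambda-\lambda|$ over the semicircle law. One has $\Omega(2\sqrt k)=\frac12+\frac12\log k$, and $\Omega'\le1/\sqrt k<\Lambda/p$ for larger $\Lambda$. Hence $\Sigma(\Lambda)\le\Sigma(2\sqrt k)=\Sigma$ for $\Lambda\ge2\sqrt k$.

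\vspace{0.5cm}

We first express the dynamics in a basis that does not depend on the schedule. This is the message passing representation \cite{Bol,BM,EMS}, indexed by trees in the spirit of ref.\cite{BLM}.

Let $\V_0=\mathbb R^m$ and $\V_n=\V_0\oplus\Sym^k\V_{n-1}$. These spaces are nested. Call $\V$ the completion of their union and $\Pi_n$ the projection on $\V_n$. The normalized monomials form an orthonormal basis $(e_i)$, which we order by depth. Its elements are rooted $k$-ary trees whose leaves are labelled by the $m$ {\it seeds}, the basis vectors of $\V_0$. The diagonal operator $L$ counts the leaves. We write $U_i$ for $e_i$ regarded as a $k$-tensor, with $U_i=0$ for a seed.

To a matrix $M$ on $\V_n$ we associate the $p$-tensor $\hat M=\sum_iMe_i\otimes U_i$. For tensors that are symmetric in their last $k$ indices,
\begin{equation}
p\,\la\Sym\,Z,\Sym\,Z'\ra=\la Z,Z'\ra+\X(Z,Z')\;,
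\label{sym}
\end{equation}
where $\X(a\otimes U,a'\otimes U')=k\la U(a'),U'(a)\ra$ and $U(a)$ denotes contraction of one index. The Onsager term $B(U)$ is defined by $\la a,B(U)\ra=\sum_j\X(a\otimes U,e_j\otimes U_j)$. The vector $B(U_i)$ involves only trees of smaller depth than $e_i$.

Define vectors $\iota e_i\in\mathbb R^N$ recursively, and extend $\iota$ linearly. For the seeds they are independent Gaussians of covariance $1/N$. Otherwise
\begin{equation}
\iota e_i=g(\iota^{\otimes k}U_i)-\iota B(U_i)+N^{-2}\zeta_i\;,
\label{amp}
\end{equation}
where the independent standard Gaussian vectors $\zeta_i$ only serve to produce a density.

On each $\V_n$, $\iota^T\iota\to1$ in probability. Indeed, assume this on $\V_{n-1}$. The vectors built so far depend on $J$ only through its projection on the span of the tensors $\Sym(a\otimes U)$ with $U\in\Sym^k\iota\V_{n-2}$. By eqs.(\ref{sym}) and (\ref{amp}), $\sqrt{p/N}$ times this projection is $\iota^{\otimes p}(p\,\Sym\,\hat\Pi_{n-1})+o(1)$. Its contraction with a new $\iota^{\otimes k}U_i$ is $\iota B(U_i)+o(1)$. The rest of $J$ is a fresh Gaussian, and it contributes vectors that are asymptotically orthonormal and orthogonal to the older ones.

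Now apply Euler's scheme with step $\alpha$ to eq.(\ref{lang}), dropping the $O(N^{-1/2})$ radial noise. Take the initial condition and the normalized noise increments as seeds $e^{(0)},e^{(1)},\dots$ By induction, the $j$-th iterate is $\iota u_j+o(1)$, where $u_0=e^{(0)}$ and
\[
u_{j+1}=(1-\alpha\Lambda_j-\alpha\theta_j)\,u_j+\alpha\,[u_j^{\otimes k}+B(u_j^{\otimes k})]+\sqrt{2\alpha\theta_j}\;e^{(j+1)}\;,
\]
with $\Lambda_j=\la u_j,u_j^{\otimes k}+B(u_j^{\otimes k})\ra$. Put $C_{jl}=\la u_j,u_l\ra$, and write the non-seed part of $u_j$ as $\alpha\sum_{l<j}R_{jl}\,u_l^{\otimes k}$. Then $B(u_j^{\otimes k})=\alpha k\sum_lR_{jl}C_{jl}^{k-1}u_l$, $R_{j+1,j}=1$, and
\begin{equation}
\begin{split}
R_{j+1,i}&=(1-\alpha\Lambda_j-\alpha\theta_j)R_{ji}+\alpha^2k\sum_{i<l<j}R_{jl}\,C_{jl}^{k-1}R_{li}\;,\\
\Lambda_j&=\alpha p\sum_{l<j}R_{jl}\,C_{jl}^k\;.
\end{split}
\label{resp}
\end{equation}
These are the response and energy equations of ref.\cite{CK} in discrete time.

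By (\ref{inj}) and Gronwall's lemma, the error of the scheme on a bounded time interval is w.h.p. at most a constant that vanishes with $\alpha$. Thus $\Lambda(x_t)$ and $\la x_t,x_s\ra$ have continuous deterministic limits $\Lambda(t)$ and $C(t,s)$. For small $\alpha$ the recursions have nonnegative coefficients, so $R\ge0$ and $C\ge0$. In particular the limiting norm of the magnetization is positive. We conclude that for every $\delta>0$ there are $m$, $d_0$ and a deterministic unit vector $u\in\V_{d_0}$ with
\begin{equation}
|y-\iota u|\le\delta\quad\mbox{w.h.p.}
\label{approx}
\end{equation}
This is all that the proof of {\it i} uses about the dynamics.

\vspace{0.5cm}

We next bound the probability that two runs have given overlaps. We write $\|\cdot\|$ for the operator norm and $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor. Matrices on $\V_n$ are extended by zero when needed. Let $\Xi(P)=0\oplus P^{\otimes k}$ on $\V=\V_0\oplus\Sym^k\V$, and $\Xi_n(P)=\Pi_n\Xi(P)\Pi_n$. The latter depends only on the compression of $P$ to $\V_{n-1}$.

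A {\it pair} on $\V_n$ consists of symmetric matrices with $0\le P<1$ and $0\le\Phi\le\Xi_n(P)$. Throughout,
\[
D=1-P\;,\qquad E=1-\Phi\;,\qquad X=M-1\;,\qquad K=D^{-1/2}ME^{1/2}\;.
\]
For $0<\gamma\le1$ define
\begin{equation}
2f(M)=\log\frac{\det E}{\det D}+|M|^2-|K|^2-\gamma p\,|\Sym\,\hat X|^2\;,\qquad
I_n^\gamma(P,\Phi)=\sup_Mf(M)\;.
\label{f}
\end{equation}

Write $J=\rho J'+\sqrt{1-\rho^2}\,J''$, with $0<\rho<1$ and $J',J''$ independent standard Gaussians. Build $\iota'$ from $J'$, using independent seeds and independent $\zeta_i$. Let $\Theta_d$ be the projection on $\iota'\V_d$, and let $P^d=\iota^T\Theta_d\,\iota$. Call a value of a random array {\it $\sigma$-likely} if the probability of each of its neighbourhoods satisfies $\limsup N^{-1}\log{\rm Prob}\ge-\sigma$.

\medskip
{\it Lemma 1. Let $n,d\ge1$. If $(1,P,P^-)$ is a $\sigma$-likely value of $(\iota^T\iota,P^d,P^{d-1})$ on $\V_n$, then $P$ and $\Phi=\rho^2\,\Xi_n(P^-)$ form a pair, and $I_n^1(P,\Phi)\le\sigma$.}

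\medskip
{\it Proof.} Clearly $0\le P^-\le P\le1$, so $E\ge1-\rho^2$. Condition on the primed seeds and $\zeta_i$, and on the projection of $J'$ on the span of the tensors $\Sym(a\otimes U)$ with $U\in\Sym^k\iota'\V_{d-1}$. This determines $\Theta_d$. For $a_i\perp\iota'\V_d$ and fixed symmetric tensors $Y_i$, put $Z=\sum a_i\otimes Y_i$. By eq.(\ref{sym}), $\sum\la a_i,g(Y_i)\ra$ is Gaussian, with $N$ times its variance equal to
\begin{equation}
\sum_{ij}\la a_i,a_j\ra\,\la Y_i,(1-\rho^2\Theta_{d-1}^{\otimes k})Y_j\ra+\X(Z,Z)\;.
\label{var}
\end{equation}
Its mean comes only from the primed terms $N^{-2}\zeta_i$. To remove it we omit these terms from the definition of $\iota'$, for which no density is needed. The mean is then zero.

Let $n'=\dim\V_n$. The recursion (\ref{amp}) is triangular. Hence the density of $\iota$ at a point $v:\V_n\to\mathbb R^N$ is the density of the Gaussian vector formed by the seeds and the $g(v^{\otimes k}U_i)+N^{-2}\zeta_i$, with $v$ frozen, evaluated at $(ve_i+vB(U_i))_i$.

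Restrict $v$ to a small neighbourhood of the given overlaps. Errors $o(1)$ will vanish when $N\to\infty$ and the neighbourhood then shrinks. On the directions orthogonal to $\iota'\V_d$ and $v\V_n$, the covariance is $N^{-1}(E+o(1))\otimes1$. The remaining block has bounded dimension and is at least $N^{-4}$. The prefactor of the density is therefore at most $[(2\pi/N)^{n'}\det E]^{-N/2}e^{o(N)}$.

The vectors $(1-\Theta_d)ve_i$ have Gram matrix $D+o(1)$. So the allowed $v$ fill a volume at most $[(2\pi e/N)^{n'}\det(D+o(1))]^{N/2}e^{o(N)}$. This already forces $D>0$.

For a covariance ${\bf C}$ we have $\frac12z^T{\bf C}^{-1}z\ge N\la a,z\ra-\frac12N^2a^T{\bf C}a$. Apply this to the non-seed coordinates with $a_i=(1-\Theta_d)vD^{-1}Me_i$, where $M$ vanishes on $\V_0$. Then $v^Ta_i=Me_i+o(1)$. By (\ref{var}), the density contains a factor $e^{-N(b+o(1))}$ or smaller, where
\[
b=\frac m2+\tr M+\X(\hat M,\hat 1)-\frac12|K|^2-\frac12\X(\hat M,\hat M)\;.
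\]
Now $\X(\hat1,\hat1)=0$, since $U_i(e_j)$ and $U_j(e_i)$ cannot both be nonzero. Also $|\hat X|^2=|M|^2-2\tr M+n'-m$. Therefore $2b-n'=|M|^2-|K|^2-p|\Sym\,\hat X|^2$. Multiplying density and volume gives $f(M)\le\sigma$. Finally, nonzero seed columns of $M$ can only decrease $f$, because $D\le1$ and $E=1$ on $\V_0$. $\Box$

\vspace{0.5cm}

We must show that this rate is at least about $\Sigma$ when $P$ has an eigenvalue close to one. We need three properties of $f$ and one scalar inequality.

Suppose $\|P\|\le\bar q<1$, and put $\kappa=(1-\bar q)^2$ and $\gamma_0=1/(1+\kappa)$. In $k$ independent trials with success probabilities $P_j\le\bar q$, at least two fail with probability at least $\kappa$. That is,
\begin{equation}
\sum_j(1-P_j)\prod_{i\ne j}P_i\le1-\prod_jP_j-\kappa\;.
\label{two}
\end{equation}

\medskip
{\it Lemma 2. Let $\gamma_0\le\gamma\le1$.

(a) $f$ is concave. Equivalently, the form
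\[
{\cal A}_\gamma(X)=\tr(X^TD^{-1}XE)-|X|^2+\gamma p|\Sym\,\hat X|^2
\]
is nonnegative.

(b) With $Q=\Pi_n-\Pi_{n-1}$, one has $\sup_M[f(M)-\frac{1-\gamma}2|Q\hat X|^2]\ge I_{n-1}^\gamma\ge0$. Here $Q$ acts on the first index, and $I^\gamma_{n-1}$ refers to the compressed pair.

(c) For $0<\vartheta<1$, the damped pair $(\vartheta^LP\vartheta^L,\vartheta^L\Phi\vartheta^L)$ has no larger $I_n^\gamma$ than $(P,\Phi)$.}

\medskip
{\it Proof.} (a) We may lower $E$ to $1-\Xi_n(P)$ and discard the seed columns. Work in an eigenbasis of $P$. For a $p$-tuple of indices with eigenvalues $P_1,\dots,P_p$, let $z_j$ be the component of $\hat X$ with the $j$-th index placed first. Put $\pi_j=\prod_{i\ne j}P_i$ and $c_j=(P_j-\pi_j)/(1-P_j)$. Then $p{\cal A}_\gamma$ is the sum over tuples of
\[
\sum_jc_jz_j^2+\gamma\Big(\sum_jz_j\Big)^2\;.
\]
Let $P_1$ be the smallest eigenvalue in the tuple, so that $c_j\ge0$ for $j\ge2$. Only the case $P_1<\pi_1$ needs an argument. There $P_j-\pi_j\ge P_j(1-P_1/\pi_1)>0$ for $j\ge2$, and (\ref{two}) gives
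\[
\frac1{|c_1|}-\sum_{j\ge2}\frac1{c_j}\ge\frac{(1-P_1)-(1-\pi_1-\kappa)}{\pi_1-P_1}\ge1+\kappa\ge\frac1\gamma\;.
\]
The Cauchy--Schwarz inequality, applied to $z_1=\sum_jz_j-\sum_{j\ge2}z_j$, proves the claim.

(b) The function $f$ makes sense on any span ${\cal W}$ of basis vectors whose $U_i$ lie in $\Sym^k{\cal W}$. Add one vector $e$ whose tensor also lies in $\Sym^k{\cal W}$. Let $Y_D,Y_E$ be the lower triangular Cholesky factors of $D,E$ on ${\cal W}$, and $Y_D',Y_E'$ those on the larger space. Extend $M$ to
\[
M'=Y_D'\,(Y_D^{-1}MY_E\oplus1)\,Y_E'^{-1}\;.
\]
This adds to $M$ one row, with a diagonal entry $z>0$, and raises $|K|^2$ by one. The term $\X(\hat X,\hat X)$ does not change, because $U_i(e)=0$ for all tensors present. Using $|M|^2=|X|^2+2\tr M-\dim{\cal W}$, we see that $f$ increases by at least
\[
z-1-\log z+\tfrac{1-\gamma}2\,|\mbox{new row of }X|^2\;.
\]
Add the vectors of depth $n$ one at a time to get the first inequality. Start from ${\cal W}=0$ to get the second.

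(c) Double the number of seeds and extend $P$ and $\Phi$ by zero. Write $X=X_0+X_1$, where $X_0$ is the block on the old space. Every component of $\hat X_1$ has an index outside the old space, so $f(1+X)=f(1+X_0)-\frac12{\cal A}_\gamma(X_1)$. By (a), $I_n^\gamma$ is unchanged.

Now rotate each old seed towards its new partner by the angle $\arccos\vartheta$. This induces an orthogonal map of the tree space that preserves all our constructions. The compression of the pair to the trees built on the rotated old seeds is the damped pair. Adding the other trees in order of depth, as in (b), does not decrease the supremum. $\Box$

\medskip
Fix $0<\sigma<\Sigma$, and let
\[
G(z)=-\frac{(1-z)\log(1-z)}{z}=\sum_{j\ge1}\frac{1-z^j}{j(j+1)}\;.
\]
Choose $q<\bar q<1$ so close to one that, for all $q_*\in[q,\bar q]$,
\begin{equation}
h\Big(\frac{1-q_*^k}{1-q_*}\Big)>2\sigma\;,\quad
-\log(1-q_*)>2\sigma\;,\quad
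kG(q_*)-G(q_*^k)>2k\sigma\,\frac{1-q_*}{q_*}\;.
\label{q}
\end{equation}
The last condition can be met because its left side is asymptotic to $k(1-q_*)\log k$, and $\log k>2\Sigma$. For $s\in\{0,\sigma\}$ define
\[
\chi_s(r)=\frac{r\log r-r+1-2sr}{(r-1)^2}=\frac1{r+1}+\frac{r\,(h(r)-2s)}{(r-1)^2}\;.
\]
The function $\chi_0$ is smooth on $(0,\infty)$.

\medskip
{\it Lemma 3. There is $c>0$ with the following property. Let $q_*\in[q,\bar q]$ and $P_1,\dots,P_p\in[0,q_*]$. Let $s_j\in\{0,\sigma\}$, with $s_j=\sigma$ allowed only if $P_j=q_*$. Put $r_j=(1-\prod_{i\ne j}P_i)/(1-P_j)$. Then $\sum_j\chi_{s_j}(r_j)\ge1+c$.}

\medskip
{\it Proof.} By compactness it suffices to show that the sum exceeds one. One has $h'=(r-1)^2/(r(r+1)^2)$ and $\chi_s'=-(r+1)(h-2s)/(r-1)^3$. So $\chi_0$ decreases everywhere. By (\ref{q}), $\chi_\sigma$ decreases beyond $(1-q_*^k)/(1-q_*)$, which is a lower bound for $r_j$ when $s_j=\sigma$.

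Let $\omega_j=(1-P_j)/\sum_i(1-P_i)$. Since $r_j\le1/\omega_j-1$, it is enough to prove
\begin{equation}
\sum_j\omega_j\,[\psi(\omega_j)-2s_j\varphi(\omega_j)]>0\;,
\label{om}
\end{equation}
where $\varphi(\omega)=(1-\omega)/(1-2\omega)^2$ and $\psi(\omega)=\varphi(\omega)\,h(1/\omega-1)$, with $\psi(1/2)=0$.

If $s_j=\sigma$ then $\omega_j\le1/p$, so $h(1/\omega_j-1)\ge h(k)>2\sigma$. Hence every term with $\omega_j<1/2$ is positive. This proves (\ref{om}) when no $\omega_j$ exceeds $1/2$.

Otherwise let $\omega_1=1-b>1/2$. The first term is then $-b\psi(b)$. For $\omega<1/2$,
\[
\psi(\omega)=\int_\omega^{1/2}\frac{\varphi(\omega)}{\varphi(z)}\,\frac{dz}z\;.
\]
The Taylor coefficients of $\varphi$ are positive, so $\log\varphi$ is convex in $\log\omega$. Thus $\varphi(\lambda b)/\varphi(\lambda z)\ge\varphi(b)/\varphi(z)$ for $\lambda<1$ and $b\le z<1/2$. Splitting the integral at $\lambda/2$ gives
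\[
\psi(\lambda b)\ge\psi(b)+\varphi(\lambda b)\,h(2/\lambda-1)\;.
\]
For $j\ge2$ we have $\omega_j=\lambda b$ with $\lambda<1$, and $\lambda\le1/k$ if $s_j=\sigma$. So each of these brackets in (\ref{om}) exceeds $\psi(b)$. Their weights add up to $b$, which proves (\ref{om}). $\Box$

\vspace{0.5cm}

We come to the central estimate. Call a pair on $\V_n$ {\it admissible} if $\|P\|\le\bar q$ and $\|\Xi_n(P)-\Phi\|\le\epsilon_0$. Operators $(P,\Phi)$ on $\V$ are admissible if all their compressions are, and then we set $I^\gamma=\sup_nI_n^\gamma$. Compression and damping preserve admissibility.

\medskip
{\it Proposition. There is $\epsilon_0>0$, depending only on $p,\sigma,q,\bar q$, such that for $0<\epsilon\le\epsilon_0$ every admissible pair on $\V$ with $\|P\|>q$ has $I^{1-\epsilon}\ge\sigma$.}

\medskip
The idea is to minimize the rate. At a minimum, $K$ turns out to be almost a contraction, and the rate becomes a sum of positive terms. The top eigenvector of $P$ alone contributes $\sigma$. Some care is needed to keep the minimizer away from the deepest trees.

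\medskip
{\it Proof.} Take $1-2\epsilon_0\ge\gamma_0$ and put $\gamma=1-\epsilon$. Let $I_*\ge0$ be the infimum of $I^\gamma$ over the pairs in question; we may assume that it is finite. Let $0<\eta<\min(\epsilon,(\bar q-q)/4)$. Constants in $O(\cdot)$ depend only on $p,\sigma,q,\bar q$.

\smallskip
{\it Choice of a minimizer.} Take a pair $(P_0,\Phi_0)$ with $I^\gamma\le I_*+\eta^2$. The norm $\|\vartheta^LP_0\vartheta^L\|$ is continuous for $\vartheta\in[0,1)$, vanishes at $0$, and tends to $\|P_0\|$ at $1$. By Lemma 2(c) we may therefore assume that the pair has been damped, with $q<\|P_0\|\le q+\eta$. Then $\|QP_0Q\|\le\eta$ for large $n$, where $Q=\Pi_n-\Pi_{n-1}$.

Pick a unit vector $u_0$ of finite depth with $q_1=\la u_0,P_0u_0\ra>q$. Let ${\cal C}_n$ be the compact set of admissible pairs on $\V_n$ with $\la u_0,Pu_0\ra\ge q_1$. For $0<\nu<1$ put
\[
f_\nu=f-\tfrac\nu2|X|^2\;,\qquad
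{\cal B}(X)=\tfrac\epsilon2|Q\hat X|^2+\tfrac\nu2|X|^2\;,
\]
and let ${\cal G}=\sup_Mf_\nu$ and ${\cal F}=\sup_M(f_\nu-{\cal B})$.

The $I_n^\gamma$ are lower semicontinuous and increase with $n$. A diagonal argument thus gives $\lim_n\min_{{\cal C}_n}I_n^\gamma\ge I_*$. As $\nu\downarrow0$, ${\cal F}$ increases to a limit that is at least $I_{n-1}^\gamma$, by Lemma 2(b). By compactness we can fix $n$ large and then $\nu$ small so that ${\cal G}\ge{\cal F}\ge I_*-\eta^2$ on ${\cal C}_n$.

Let $(P,\Phi)$ minimize ${\cal G}+\eta\|P\|+\eta\|QPQ\|$ on ${\cal C}_n$. Comparison with $(P_0,\Phi_0)$ shows that the minimum is at most $I_*+\eta q+3\eta^2$. Hence
\begin{equation}
{\cal G}\le I_*+3\eta^2\;,\quad{\cal G}-{\cal F}\le4\eta^2\;,\quad
q_*:=\|P\|\le q+4\eta\;,\quad\|QPQ\|\le4\eta\;.
\label{min}
\end{equation}
Write $\Xi=\Xi(P)$, an operator on $\V_{n+1}$. The last bound gives $\|(1-\Pi_n)\Xi^{1/2}\|^2\le4k\eta$. Since also $0\le\Xi_n(P)-\Phi\le\epsilon_0$, we get, with $\epsilon_1=\sqrt{\epsilon_0}$,
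\begin{equation}
\|\Xi-\Phi\|=O(\epsilon_1)\;,\qquad
|(\Xi-\Phi)v|=O(\epsilon_1)\,\la v,\Xi v\ra^{1/2}\quad(v\in\V_n)\;.
\label{close}
\end{equation}

By Lemma 2(a), ${\cal A}_\gamma(X)\ge\epsilon p|\Sym\,\hat X|^2\ge\epsilon|Q\hat X|^2$. So $f_\nu$ has a unique maximizer, from now on called $M=1+X$, and $f_\nu(M)\ge f_\nu(1+X')+{\cal B}(X-X')$ for every $X'$. Taking for $X'$ the maximizer in ${\cal F}$ gives
\[
{\cal G}-{\cal F}\ge{\cal B}(X')+{\cal B}(X-X')\ge\tfrac12{\cal B}(X)\;,
\]
so that ${\cal B}(X)\le8\eta^2$.

Let $T=-p\,\Sym\,\hat X$. We also regard this symmetric tensor as a matrix whose rows $T_a$ lie in $\Sym^k\V_n\subset\V_{n+1}$. Stationarity in $M$ reads
\[
F:=D^{-1}ME-M=\gamma\,T\Pi_n-\nu X\;.
\]
Since $|T(1-\Pi_n)|^2=k|Q\hat X|^2$, the bound on ${\cal B}(X)$ gives
\begin{equation}
|F-\gamma T|=O(\eta/\sqrt\epsilon)\;.
\label{FT}
\end{equation}

\smallskip
{\it $K$ is almost a contraction.} Let $\Delta=1-KK^T$ and $\Delta'=1-K^TK$. They have the same spectrum. For $A\ge0$, increase $P$ in the direction $D^{1/2}AD^{1/2}$, keeping $\Xi_n(P)-\Phi$ fixed. This stays in ${\cal C}_n$, because $q_*<\bar q$. The maximizer $M$ is nondegenerate, so ${\cal G}$ may be differentiated at fixed $M$. Minimality gives
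\begin{equation}
\tr\Delta A\ge\tr\Delta'{\cal T}(A)-4\eta\|A\|\;,\qquad
{\cal T}(A)=E^{-1/2}\,\Xi_n'(D^{1/2}AD^{1/2})\,E^{-1/2}\;,
\label{stat}
\end{equation}
where $\Xi_n'$ is the derivative of $\Xi_n$ at $P$.

The map ${\cal T}$ preserves positivity, and ${\cal T}(1)\le1-\kappa$ by (\ref{two}). Take for $A$ the projection on the negative eigenspace of $\Delta$. For the negative parts this yields $\tr\Delta_-\le(1-\kappa)\,\tr\Delta'_-+4\eta$. The two traces are equal, so
\begin{equation}
\tr\Delta'_-\le4\eta/\kappa\;.
\label{neg}
\end{equation}

Next let $u_*$ be a top unit eigenvector of $P$, and take $A=-\log D-2\sigma u_*u_*^T$, which is nonnegative by (\ref{q}). We claim that
\begin{equation}
{\cal T}(A)\ge-\log E\;,\qquad\mbox{that is,}\qquad\Xi_n'(DA)\ge\Phi\,G(\Phi)\;.
\label{sub}
\end{equation}
On a product of eigenvectors of $P$, with $\pi=P_1\cdots P_k$, the uncompressed operator $\Xi'(DA)$ has an eigenvalue at least
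\[
\pi\Big[\sum_iG(P_i)-2k\sigma(1-q_*)/q_*\Big]\;.
\]
The series for $G$ shows that $\sum_iG(P_i)-G(\pi)$ decreases in each $P_i$. By (\ref{q}), therefore, $\Xi'(DA)\ge\Xi\,G(\Xi)+c'\,\Xi$ with a constant $c'>0$.

Write $zG(z)=z-z^2\tilde G(z)$, where $\tilde G$ is analytic in the unit disc. For $v\in\V_n$, eq.(\ref{close}) and $\Phi\le\Xi_n(P)$ give
\[
\la v,\Phi G(\Phi)v\ra=\la v,\Phi v\ra-\la\Phi v,\tilde G(\Phi)\Phi v\ra
\le\la v,\Xi G(\Xi)v\ra+O(\epsilon_1)\la v,\Xi v\ra\;.
\]
This proves (\ref{sub}) for small $\epsilon_0$. The matrix ${\cal T}(A)+\log E$ is thus nonnegative, and its norm is $O(1)$. Eqs.(\ref{stat}) and (\ref{neg}) now give
\begin{equation}
\tr\Delta'\log E-\tr\Delta\log D\ge2\sigma\la u_*,\Delta u_*\ra-O(\eta)\;.
\label{comp}
\end{equation}

\smallskip
{\it The value of the minimum.} Index rows by an eigenbasis of $D$ containing $u_*$, and columns by an eigenbasis of $E$. Let $r_{ab}=E_b/D_a$ be the ratio of eigenvalues. Then $K_{ab}=\sqrt{r_{ab}}\,M_{ab}$, $F_{ab}=(r_{ab}-1)M_{ab}$, and
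\[
\log\frac{\det E}{\det D}=\sum_{ab}K_{ab}^2\log r_{ab}+\tr\Delta'\log E-\tr\Delta\log D\;.
\]
Insert this in (\ref{f}), and use (\ref{comp}) together with $\la u_*,\Delta u_*\ra=1-\sum_bK_{u_*b}^2$. With $s_a=\sigma$ for $a=u_*$ and $s_a=0$ otherwise, we find
\[
2{\cal G}\ge2\sigma+\sum_{ab}F_{ab}^2\,\chi_{s_a}(r_{ab})-\frac\gamma p|T|^2-O(\eta)\;.
\]
The sum equals $\sum_a\la F_a,\chi_{s_a}((1-\Phi)/D_a)F_a\ra$. The functions $z\mapsto\chi_{s_a}((1-z)/D_a)$ have uniformly bounded derivatives of each order on $[0,q_*^k]$, which contains the spectra of $\Phi$ and $\Xi$. They are therefore uniformly Lipschitz as functions of a symmetric matrix, in operator norm.

By (\ref{close}) and (\ref{FT}) we can thus replace $\Phi$ by $\Xi$ and $F$ by $\gamma T$, with an error $O(\epsilon_1)|T|^2+O(\eta/\sqrt\epsilon)(1+|T|)$. Since $T$ is symmetric, the sum then becomes, in the eigenbasis of $P$,
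\[
\gamma^2\sum_{a_1\dots a_p}T_{a_1\dots a_p}^2\;\frac1p\sum_j\chi_{s_{a_j}}(r_j)\ \ge\ \gamma^2\,\frac{1+c}p\,|T|^2\;,
\]
by Lemma 3. For small enough $\epsilon_0$ we obtain
\[
2I_*+6\eta^2\ge2\sigma+\frac c{2p}|T|^2-O(\eta/\sqrt\epsilon)(1+|T|)\ge2\sigma-O(\eta/\sqrt\epsilon)\;.
\]
Let $\eta\to0$. $\Box$

\vspace{0.5cm}

We can now prove {\it i}. We may assume $\sigma>0$. Take $\sigma<\sigma_1<\sigma_2<\Sigma$, and let $q,\bar q,\epsilon_0$ be the constants above for $\sigma_2$. Choose $\delta$ so that $q_2=1-50\delta^2>q$. This choice depends only on $p$ and $\sigma$.

Given the schedule, $t$ and $\tau$, take $u$ as in (\ref{approx}). To each run attach both maps $\iota$ and $\iota'$, built from that run's seeds with $J$ and $J'$ respectively. The vector $\iota u$ is a fixed polynomial in $g$, the seeds and the negligible terms $N^{-2}\zeta_i$. So, by (\ref{inj}), we can fix $\rho$ with $1-\rho^2<\epsilon_0$ such that $|\iota u-\iota'u|\le\delta$ w.h.p. Call a run {\it $n$-good} if this holds, if (\ref{approx}) holds, and if $\|\iota^T\iota-1\|\le1/n$ on $\V_n$. For each $n$, a run is $n$-good w.h.p.

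Consider two runs $y,y'$ that are independent given $(J,J')$. We claim that, for some $n$ and all large $N$,
\begin{equation}
{\rm Prob}\,(\mbox{both runs are $n$-good and }|y-y'|\le4\delta)\le e^{-N\sigma_1}\;.
\label{coll}
\end{equation}
Form $P^d$ from the $\iota$ of the first run and the $\iota'$ of the second. On the event in (\ref{coll}), $|\iota u-\iota'u|\le7\delta$. Hence $\la u,P^{d_0}u\ra\ge q_2$ when $n$ is large.

Suppose that the claim fails. For each $n$, the entries on $\V_n$ of $\iota^T\iota$ and $P^0,\dots,P^n$ are bounded on this event, so the closure of their range contains a $\sigma_1$-likely value. A diagonal limit gives operators $0\le\bar P^0\le\bar P^1\le\dots\le1$ on $\V$. Each has finite rank, and $\la u,\bar P^{d_0}u\ra\ge q_2$. By Lemma 1,
\[
I_n^1\big(\bar P^d,\ \rho^2\,\Xi(\bar P^{d-1})\big)\le\sigma_1\qquad\mbox{for all $n$ and $d$.}
\]

Let $\bar P$ be the strong limit of $\bar P^d$, and choose $\vartheta<1$ with $q<\|\vartheta^L\bar P\vartheta^L\|<\bar q$. As $\vartheta^L$ is compact, $\vartheta^L\bar P^d\vartheta^L$ converges in norm. For large $d$ the damped pair is therefore admissible, has $\|P\|>q$, and has finite rank. By Lemma 2(c) it has $I^1\le\sigma_1$.

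It remains to pass to $\gamma<1$. By Lemma 2(a), ${\cal A}_\gamma\ge\lambda{\cal A}_1$ with $\lambda=(\gamma-\gamma_0)/(1-\gamma_0)$. The constant and linear parts of $f$ in $X$ do not depend on $\gamma$, so
\[
I_n^\gamma-f(1)\le(I_n^1-f(1))/\lambda\;.
\]
The finite rank makes $f(1)$ bounded uniformly in $n$. Thus $I^\gamma<\sigma_2$ for $\gamma$ near one. This contradicts the Proposition, and (\ref{coll}) follows.

Finally, call a point {\it heavy} if its $\delta$-ball has $\mu$-mass above $e^{-N\sigma}$. A maximal disjoint family of such balls has at most $e^{N\sigma}$ members. So the heavy points can be split into at most $e^{N\sigma}$ cells of diameter at most $4\delta$. By the Cauchy--Schwarz inequality and (\ref{coll}),
\[
{\rm Prob}\,(\mbox{the run is $n$-good and $y$ is heavy})^2\le e^{N\sigma}e^{-N\sigma_1}\to0\;.
\]
Thus $W_\delta\le e^{-N\sigma}$ w.h.p. A ball of radius $\delta/2$ that contains a non-heavy point has mass at most $e^{-N\sigma}$, which gives the rest of {\it i}. $\Box$

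\vspace{0.5cm}

The proof of {\it ii} uses familiar ideas: the marginality argument of ref.\cite{CK}, and a volume form of the Kac--Rice count.

Once $\theta=0$, we have $d\Lambda(x_t)/dt=p|w(x_t)|^2$. By (\ref{inj}), $\Lambda$ is bounded and $|w(x_t)|^2$ is Lipschitz in $t$, uniformly in $N$. Hence, when $t\to\infty$ after $N\to\infty$, $\Lambda(t)$ tends to some $\Lambda_*$, $|w(x_t)|\to0$, and $C(t+s,t)\to1$ for bounded $s$.

Let $\alpha\to0$ in (\ref{resp}), and then move a time window of fixed length to infinity. By Gronwall's lemma, the response in the window converges to the solution of
\[
\dot R=-\Lambda_*R+k\,R*R\;,\qquad R(0)=1\;.
\]
Since $R$ and $C$ are nonnegative, the second equation of (\ref{resp}) shows that $\chi=\int_0^\infty R$ is at most $\Lambda_*/p$. Integrating the equation for $R$ gives $\Lambda_*=1/\chi+k\chi\ge2\sqrt k$.

We now count. Let $A(x)$ be the tangential derivative of $w$. W.h.p. the spectral distribution of $A(x)+\Lambda(x)$ is close to the semicircle law uniformly in $x$. Indeed, a deviation at a fixed point has probability $e^{-cN^2}$ \cite{GZ}, and (\ref{inj}) allows us to pass to a net.

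Fix $\epsilon>0$, then $b>0$ small, then $\zeta>0$ much smaller. Let ${\cal S}$ be the set of $x$ with $|w(x)|\le\epsilon\zeta$ and $|\Lambda(x)-\Lambda_*|\le\zeta$. For large fixed $t$, w.h.p. $x_t\in{\cal S}$. To each $x\in{\cal S}$ attach the tangent ellipsoid $\{v:|A(x)v|^2+b^2|v|^2\le\zeta^2\}$, lifted to the sphere by $v\mapsto v+\sqrt{1-|v|^2}\,x$.

If $V_\zeta$ is the volume of the $(N-1)$-dimensional ball of radius $\zeta$, the lift has volume at least $V_\zeta\,e^{-N(\Omega(\Lambda_*)+\epsilon)}$. By Taylor's formula it lies within $\delta/4$ of $x$, and inside the set $\{|w|\le(1+2\epsilon)\zeta,\ \Lambda\ge\Lambda_*-\epsilon\}$. The Gaussian laws of $w$ and $\Lambda$ bound the expected volume of this last set by
\[
V_\zeta\,\exp N\Big[\frac12-\frac{\Lambda_*^2}{2p}+O(\epsilon)\Big]\;.
\]
The lifts at points more than $\delta/2$ apart are disjoint. By Markov's inequality and (\ref{compl}), w.h.p. ${\cal S}$ is covered by $e^{N(\Sigma+O(\epsilon))}$ balls of radius $\delta/2$. For small $\epsilon$, those of mass below $e^{-N\sigma}$ have vanishing total mass. So w.h.p. $x_t$ lies in one of the others, and $W_\delta\ge e^{-N\sigma}$. This proves {\it ii}, and with it {\it iii}. $\Box$

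\vspace{0.5cm}

The physical content is the following. No fixed thermal protocol can funnel random initial conditions into exponentially fewer states than the threshold contains. The same holds for any algorithm whose output has the approximations (\ref{approx}). A final descent at zero temperature brings the system to a level that has no room for more. Hence the inherent structures below a Langevin trajectory have entropy $\Sigma$ in the sense of {\it iii}, whatever the temperature and the waiting time.

The bound also limits how weak the memory found in ref.\cite{CK} can be. For gradient descent, $x_t$ is a function of $x_0$ and the couplings. By {\it i}, given the couplings, the cell containing $x_t$ in any partition of mesh $\delta$ carries at least $(1-o(1))N\sigma$ nats of information about $x_0$. This is true at every time, however small $C(t,0)$ becomes.

Two restrictions should be kept in mind. First, the random start is essential. A fixed initial configuration gives the same sample-averaged correlations, but at zero temperature it gives no entropy. Second, when the final temperature is positive we have proved only the lower bound {\it i}. Below the dynamical transition, the solution of ref.\cite{CK} places the time-averaged magnetization at the threshold, so we expect equality there too.

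\end{document}
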